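\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{One Instrument, Many Endogenous Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper asks how many endogenous regressors a single discrete instrument can support when it is independent of the disturbance. The problem can remain well posed with infinitely many regressors, without sparsity or smoothness of the coefficients. The first stages that allow this are characterised exactly: a first stage is either well posed for a generic disturbance or ill posed for every disturbance. Under a thin-shell condition, the dividing line is a uniform version of the relevance condition of Tsyawo and Soale. With $p$ regressors and $n$ observations, an unpenalised minimum dependence estimator is consistent in every well-posed design when $p=o(n)$. On a dense set of designs, and in explicit families, a confidence set that is valid under independence alone has diameter of order $n^{-1/4}+\sqrt{p/n}$. When the disturbance is a sub-Gaussian confounder plus normal noise, no design admits a better rate once $p$ exceeds a multiple of $\log n$, and this threshold has the right order.

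\medskip
\noindent\textit{Keywords:} order condition, distance covariance, many endogenous regressors, ill-posed problem, confidence set

\noindent\textit{JEL classification:} C13, C14, C26
\end{abstract}

\section{Introduction}

An instrument $Z$ with $K$ values identifies at most $K-1$ slope coefficients through conditional means. This order condition binds whenever one lottery or reform moves many endogenous variables $X$ at once. A randomised instrument, however, is fully independent of the disturbance $U$, and independence supplies infinitely many restrictions. Tsyawo and Soale (2021) base their Minimum Dependence (MDep) estimator on these restrictions. Their relevance condition asks only that no non-zero combination $X\tau$ be independent of $Z$, and they stress that it can hold with fewer instruments than regressors. Their theory keeps the number $p$ of regressors fixed. It leaves open whether the order condition has disappeared or has only been hidden in the constants.

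There is a reason for pessimism. The derivative of the independence restriction is a compact operator, so the linearised problem becomes ill posed as $p$ grows, as in non-parametric instrumental variable (IV) regression. Yet the MDep relevance condition has a property that no rank condition shares: with a binary instrument, it can hold \emph{uniformly} over infinitely many directions. This paper shows that this property can remove the ill-posedness. There are three main results.

(1) \emph{A dichotomy.} Take infinitely many regressors and let the coefficients range over a Hilbert ball. For a given law of $(X,Z)$, either the problem is well posed for a generic disturbance, or it is ill posed for every disturbance (Theorem~\ref{th:main}). Uniform MDep relevance always gives the first case. Under a thin-shell condition it is also necessary, apart from finitely many directions, and it is equivalent to a linear matrix inequality. Theorem~\ref{th:families} gives families in which no appeal to genericity is needed.

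(2) \emph{Estimation and inference with $p=o(n)$.} In every well-posed design, minimising dependence is consistent without any penalty. Under a quadratic identification bound, which holds on a dense set of disturbances and in explicit families, the error is of order
\[
n^{-1/4}+\sqrt{p/n}.
\]
So is the diameter of a confidence set whose finite-sample coverage requires only $U\ind Z$ (Theorem~\ref{th:rate}). For $p\ge\sqrt n$, one binary instrument can thus deliver the rate that would hold if all $p$ regressors were exogenous. No moment of $U$ is required.

(3) \emph{What remains of the order condition.} Suppose $U$ is a sub-Gaussian confounder plus normal noise. Once $p$ exceeds a multiple of $K\log n$, no valid confidence set improves on this rate, whatever the first stage. Below a small multiple of $\log n$, some designs do improve on it (Theorem~\ref{th:lower}).

The mechanism is as follows. Ill-posedness comes from coefficient errors $\tau$ that stay large while moving out to ever more distant coordinates. The term $X\tau$ then acts as fresh noise in the residual. Restrictions that are linear in the residual cannot detect such noise. Independence detects it as soon as its variance moves with the instrument.

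Section~\ref{s:lit} reviews earlier work. Section~\ref{s:est} sets out the model and the estimator, Section~\ref{s:theory} states the results, and Section~\ref{s:concl} concludes. The Appendix contains the proofs.

\paragraph*{Notation:} Regressors are row vectors and coefficients are column vectors. The Euclidean or $\ell^2$ norm is $\|\cdot\|$, the $L^q$ norm is $\|\cdot\|_q$, and $\rightharpoonup$ denotes weak convergence in a Hilbert space. The sample mean is $\E_n$, the standard normal density is $\phi$, and $\iota=\sqrt{-1}$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $p$.

\section{Related Literature}\label{s:lit}

Estimation by minimising a distance from independence goes back to Manski (1983); see also Brown and Wegkamp (2002) and Poirier (2017). Tsyawo and Soale (2021) use the distance covariance of Sz\'ekely, Rizzo and Bakirov (2007). Saengkyongam et al.\ (2022) use the kernel criterion of Gretton et al.\ (2005), prove consistency for fixed $p$, and propose inverting the test. The estimator and confidence set below are of their type; the contribution lies in the theory. They also show that dependence of every $X\tau$ on $Z$ is neither necessary nor sufficient for identification. Theorem~\ref{th:main} finds a different role for that condition: its uniform version governs well-posedness.

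Dunker et al.\ (2014) and Centorrino, F\`eve and Florens (2019) estimate a function from an independent discrete instrument by regularised methods. Loh (2019) proves generic identification in that model. Those results concern uniqueness, or estimation under regularity of the unknown function. The property studied here is continuity of the solution on a non-compact ball, which fails in conventional non-parametric IV (Newey and Powell, 2003).

Other routes around the order condition add assumptions. Tsyawo (2023) and Gao and Wang (2023) use non-linear mean dependence, which still requires $K>p$. Pfister and Peters (2022) use sparsity. Cherodian and Tchuente (2026) use a triangular structure, and Tramontano et al.\ (2025) use independent non-Gaussian components. The closest route is identification through heteroskedasticity (Rigobon, 2003; Lewbel, 2012; Rothenh\"ausler, B\"uhlmann and Meinshausen, 2019). It handles many regressors with two regimes by assuming that $\cov(X,U\mid Z)$ does not change across regimes. Randomisation of $Z$ does not imply this. It is not assumed below, and it fails in Theorem~\ref{th:families}(c).

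The rate $n^{-1/4}$ is familiar from models with a singular Jacobian (Sargan, 1983; Dovonon and Renault, 2013). There it arises at special parameter values. In Theorem~\ref{th:lower} it is a bound for every first stage. The proofs adapt three ideas from elsewhere: convexity of the joint essential numerical range (see Li and Poon, 2009), the central limit theorem for subsequences (Chatterji, 1974), and moment matching for normal mixtures (see Wu and Yang, 2020).

\section{The Estimator}\label{s:est}

\subsection{Motivating examples}

Let $Y=X\theta_o+U$ with $U\ind Z$. The residual at $\theta=\theta_o+\tau$ is $U-X\tau$.

\begin{example}[Heterogeneous responses]\label{ex:het}
Let $Z\in\{-1,0,1\}$ and $X=A_0+ZA_1$, where $(U,A_0,A_1)\ind Z$ and second moments exist. The second difference in $z$ of $\E[(U-X\tau)^2\mid Z=z]$ is $2\E[(A_1\tau)^2]$. If the individual responses $A_1$ satisfy $\E[A_1'A_1]\succeq I$, this one equation controls $\|\tau\|^2$ for any $p$.
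\end{example}

\begin{example}[Relevance without identification]\label{ex:sphere}
Let $Z\in\{0,1\}$, $N\sim\mathcal N(0,I_p)$ and $\varepsilon\sim\mathcal N(0,1)$ be independent. Put $X=(1+Z)N$ and $U=N_1+\varepsilon$. Every non-zero $X\tau$ depends on $Z$. Given $Z=z$, the residual is centred normal with variance $2-2(1+z)\tau_1+(1+z)^2\|\tau\|^2$. It is independent of $Z$ on the whole sphere $3\|\tau\|^2=2\tau_1$. Hence Theorem~1 of Tsyawo and Soale (2021) needs a further condition, even for $p=1$.
\end{example}

\begin{example}[Series terms]\label{ex:series}
Let $X_j=\pm1$ record the $j$th binary digit of one uniformly distributed endogenous variable. These regressors span a subspace of the non-parametric IV model. Since $X_j^2=1$, Theorem~\ref{th:main} will show that the problem is ill posed for every discrete instrument and every disturbance.
\end{example}

\subsection{The dependence measure}

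Throughout, $Z$ takes $K\ge2$ values, $K<\infty$, with probabilities $\pi_z>0$. Put $w_z:=\one{Z=z}-\pi_z$. For a real random variable $R$, define
\begin{equation}\label{eq:V}
\V^2(R,Z):=\sum_z\int\big|\E[w_ze^{\iota sR}]\big|^2\gamma(ds),\qquad \gamma(ds):=\frac{2\,ds}{\pi(1+s^2)^2}.
\end{equation}
This is a distance covariance with the usual weight $s^{-2}ds$ replaced by a probability measure. It satisfies $\int s^2\gamma(ds)=1$ and $\int e^{\iota su}\gamma(ds)=(1+|u|)e^{-|u|}$. Four properties are used.
\begin{enumerate}[label=(P\arabic*)]
\item $\V(R,Z)=0$ if and only if $R\ind Z$, and $\V$ is continuous under convergence in law of $(R,Z)$.
\item $|\V(R,Z)-\V(R',Z)|\le\|R-R'\|_2$.
\item If $\psi$ is smooth with compact support, then $|\E[w_z\psi(R)]|\le C_\psi\V(R,Z)$.
\item The values of $\V$ under two laws $P,P'$ of $(R,Z)$ differ by at most $3\sqrt K\|P-P'\|_1$, where $\|\cdot\|_1$ is the total variation norm.
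\end{enumerate}
Property (P1) follows from uniqueness of characteristic functions and bounded convergence. Property (P2) follows from the Cauchy--Schwarz inequality and $\sum_z\E w_z^2\le1$, and (P3) from Fourier inversion and Cauchy--Schwarz. For (P4), each covariance in \eqref{eq:V} is built from three expectations of functions bounded by one.

\subsection{Model specification}

The model is
\[
Y=X\theta_o+U,\qquad \theta_o\in\Theta:=\{\theta\in\R^p:\|\theta\|\le B\},
\]
where $B\ge1$ is fixed and the intercept is absorbed in $U$. The law of $(X,Z)$ is called the \emph{first stage}, and the law of $(U,X,Z)$ is called the \emph{design}.

Statements that are uniform in $p$ are made by taking $p=\infty$. Then $X=(X_1,X_2,\dots)$ is a sequence, and $\tau$ ranges over finitely supported sequences unless stated otherwise. A lower bound on dependence for $p=\infty$ holds, with the same constants, in the model that uses only the first $p$ regressors.

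\subsection{Estimation}

Given $n$ independent copies of $(Y,X,Z)$ with $p<\infty$, let $\V_n(\theta)$ be $\V(Y-X\theta,Z)$ under the empirical law. With $R_i=Y_i-X_i\theta$ and $\widehat w_{zi}=\one{Z_i=z}-\widehat\pi_z$,
\[
\V_n^2(\theta)=\frac1{n^2}\sum_{i,j}\big(1+|R_i-R_j|\big)e^{-|R_i-R_j|}\sum_z\widehat w_{zi}\widehat w_{zj}.
\]
The estimator and the confidence set of level $1-\alpha$ are
\[
\widehat\theta_n\in\operatorname*{arg\,min}_{\theta\in\Theta}\V_n(\theta),\qquad \mathcal C_n:=\{\theta\in\Theta:n\V_n^2(\theta)\le1/\alpha\}.
\]
Neither uses a penalty or a model for the first stage.

\section{Asymptotic Theory}\label{s:theory}

\subsection{Regularity conditions}

The following two assumptions are maintained.

\begin{assumption}[Exogeneity]\label{a:exo} $U\ind Z$. \end{assumption}

\begin{assumption}[Regularity]\label{a:reg} For some $M\ge1$ and all $\tau$, $\var(X\tau)\ge\|\tau\|^2$ and $\|X\tau\|_4\le M\|\tau\|$. \end{assumption}

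Assumption~\ref{a:reg} excludes collinearity and says nothing about the instrument. It also defines $X\tau$ for every $\tau\in\ell^2$ by continuity.

\begin{definition}
A design is \emph{stable} if, for every $r\in(0,2B]$,
\[
\omega(r):=\inf\big\{\V(U-X\tau,Z):r\le\|\tau\|\le2B\big\}>0.
\]
It is \emph{quadratically stable}, with constant $c_o>0$, if $\omega(r)\ge c_or^2$ for all such $r$.
\end{definition}

For finite $p$, stability is the same as identification on the ball $\|\tau\|\le 2B$. For $p=\infty$ it is much stronger, because that ball is not compact. The next result shows that it means well-posedness in the usual sense, and that the choice of $\V$ plays no part.

\begin{proposition}\label{p:wp}
Let $U$ have a conditional density given $(X,Z)$, and let $P$ be the law of $(Y,X,Z)$. The design is stable if and only if, for every $r>0$, there is an $\eta>0$ with the following property: whenever $\|P'-P\|_1\le\eta$, $\|\tau\|\le2B$, and $Y-X(\theta_o+\tau)\ind Z$ under $P'$, one has $\|\tau\|<r$.
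\end{proposition}

\begin{remark}
Stability cannot come from linearisation. The derivative of the covariances in \eqref{eq:V} is the map $\tau\mapsto-\iota s\E[w_ze^{\iota sU}X\tau]$, whose Hilbert--Schmidt norm is at most $M$. Its smallest singular value is therefore at most $M/\sqrt p$ in every design.
\end{remark}

\subsection{Identification with infinitely many regressors}

Fix a first stage with $p=\infty$. Let $H_m:=\{\tau:\tau_1=\dots=\tau_m=0\}$ and
\[
\kappa_m:=\inf\big\{\V(X\tau,Z):\tau\in H_m,\ \|\tau\|=1\big\}.
\]
Thus $\kappa_0>0$ is the MDep relevance condition imposed uniformly, and $\kappa_m>0$ imposes it outside finitely many directions.

Let $\mathcal E$ be the set of conditional densities $k(u\mid X,Z)$ of $U$ for which $U\ind Z$. It is a complete metric space under the distance $\E\int|k-k'|\,du$. One part of the theorem uses the following condition, which says that the regressors have no common volatility factor other than $Z$.

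\begin{assumption}[Thin shell]\label{a:shell}
For every sequence of unit vectors $\tau^{(i)}$ with disjoint supports, $\E\var\big(N^{-1}\sum_{i\le N}(X\tau^{(i)})^2\mid Z\big)\to0$ as $N\to\infty$.
\end{assumption}

This quantity is $O(1/N)$ if, given $Z$, the regressors are independent, or are jointly normal, or satisfy a Poincar\'e inequality with a dimension-free constant.

\begin{theorem}\label{th:main}
For every first stage with $p=\infty$, the following are equivalent.
\begin{enumerate}[(a)]
\item Some element of $\mathcal E$ gives a stable design.
\item The stable designs form a dense $G_\delta$ subset of $\mathcal E$.
\item The quadratically stable designs are dense in $\mathcal E$.
\item There are an $m$ and a bounded function $b$ of $(X,Z)$ with $\E b=0$ and $\E[b\,(X\tau)^2]\ge\|\tau\|^2$ for all $\tau\in H_m$.
\end{enumerate}
If they fail, then $\inf_{\|\tau\|=r}\V(U-X\tau,Z)=0$ for every $U\ind Z$ and every $r>0$. They hold whenever
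\begin{enumerate}[(a),start=5]
\item $\kappa_m>0$ for some $m$.
\end{enumerate}
Under Assumption~\ref{a:shell}, statements (a)--(e) are all equivalent, and $b$ can be taken to be a function of $Z$ alone.
\end{theorem}

Example~\ref{ex:sphere} satisfies (e), so ``generic'' cannot be replaced by ``every''. Example~\ref{ex:series} violates (d), because $\E[bX_j^2]=\E b=0$.

\begin{remark}
Under Assumption~\ref{a:shell}, the theorem reduces uniform relevance to a linear matrix inequality: $\sum_z\beta_z\E[X'X\mid Z=z]\succeq I$ on some $H_m$, for weights with $\sum_z\beta_z=0$. For a binary instrument this is an eigenvalue condition on the difference of two second-moment matrices. Dependence of arbitrary form can make finitely many directions relevant. Infinitely many directions can be uniformly relevant only through variances.
\end{remark}

\subsection{Identification without genericity}

\begin{theorem}\label{th:families}
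Let $p=\infty$.
\begin{enumerate}[(a)]
\item \emph{Polynomial responses.} Let $Z$ be scalar with $K\ge2d+1$, and let $X=\sum_{j=0}^dZ^jA_j$ with $(U,A_0,\dots,A_d)\ind Z$. The design is stable for every such $U$ if and only if $\kappa_0>0$. If $d=1$ and $\kappa_0>0$, it is quadratically stable, and $c_o$ depends only on $\kappa_0$, $M$, $B$ and the marginal laws of $Z$ and $U$.

\item \emph{Normal regressors.} Let $Z\in\{0,1\}$ and $X\mid Z=z\sim\mathcal N(0,\Sigma_z)$ with $\Sigma_1-\Sigma_0\succeq cI$. The design is stable for every $B$ if and only if no non-zero $\tau\in\ell^2$ and $\delta\ge0$ satisfy
\begin{equation}\label{eq:mimic}
\mathrm{Law}(U-X\tau\mid Z=0)=\mathrm{Law}(U-X\tau\mid Z=1)*\mathcal N(0,\delta).
\end{equation}
In particular, it is stable whenever $U=U_0+\varepsilon$ with $U_0$ bounded and $\varepsilon\ind(U_0,X,Z)$.

\item \emph{A non-normal confounder.} Let $Z\in\{0,1\}$, $U=F+\varepsilon$ and $X=F\lambda_Z+N$, where $F$, $\varepsilon$ and $(Z,N)$ are independent and $\lambda_0,\lambda_1\in\ell^2$. Let $N\mid Z=z\sim\mathcal N(0,\Sigma_z)$ with $\Sigma_1-\Sigma_0\succeq cI$. If the scalar $F$ has a finite fourth moment and is neither constant nor normal, the design is quadratically stable.
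\end{enumerate}
\end{theorem}

Part (a) leaves the dependence between $U$ and the responses unrestricted, and shows that the MDep relevance condition is exactly right for polynomial first stages. Part (b) describes the exceptional set of Theorem~\ref{th:main} for normal regressors. In part (c), $\cov(X,U\mid Z=z)=\lambda_z\var(F)$ varies freely with $z$. Random first-stage coefficients (Masten, 2018) and non-normality (Reiers{\o}l, 1950) are classical sources of identification when they are assumed. Here they need not be known or believed: they determine only the size of $\mathcal C_n$.

\subsection{Consistency and rate of convergence}

\begin{theorem}\label{th:rate}
\begin{enumerate}[(a)]
\item Under Assumption~\ref{a:exo} alone, $\Prob(\theta_o\in\mathcal C_n)\ge1-\alpha$ for all $n$ and $p$.
\item Let the model use the first $p=o(n)$ regressors of a stable infinite design. Then, uniformly in $\theta_o\in\Theta$, $\sup\{\|\theta-\theta_o\|:\theta\in\mathcal C_n\cup\{\widehat\theta_n\}\}\to0$ in probability.
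\item If the design is quadratically stable, then for every $\delta\in(0,1)$ and all $n$ and $p$, with probability at least $1-\delta$,
\[
\sup_{\theta\in\mathcal C_n\cup\{\widehat\theta_n\}}\|\theta-\theta_o\|\le C\big(n^{-1/4}+\sqrt{p/n}\big),
\]
where $C$ depends only on $K,M,c_o,\alpha$ and $\delta$.
\end{enumerate}
\end{theorem}

Coverage does not depend on identification. In Example~\ref{ex:sphere}, $\mathcal C_n$ stays large, as it should.

\subsection{Optimality}

Call a confidence set $\mathcal C$ \emph{valid} if it contains $\theta$ with probability at least $1-\alpha$ under every law, and for every $\theta\in\Theta$, such that $Y-X\theta\ind Z$. The set $\mathcal C_n$ is valid.

\begin{assumption}[Outcome noise]\label{a:noise}
$U=U_0+\varepsilon$, where $\varepsilon\sim\mathcal N(0,1)$ is independent of $(U_0,X,Z)$ and $\E\exp(U_0^2/L^2)\le2$.
\end{assumption}

\begin{theorem}\label{th:lower}
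Let $n\ge2$. In (a) and (b), fix any design satisfying Assumption~\ref{a:noise} and any valid $\mathcal C$, which may be tailored to that design.
\begin{enumerate}[(a)]
\item There is a $C_L$, depending only on $L$, such that if $p\ge C_LK\log n$, then for every $\theta_o$ with $\|\theta_o\|\le B/2$,
\[
\Prob\big(\diam\mathcal C\ge n^{-1/4}/(20M)\big)\ge9/10-2\alpha.
\]
\item If $2\le p\le n$, then $\Prob\big(\diam\mathcal C\ge\sqrt{p/n}/(20M)\big)\ge2/3-\alpha$ for some such $\theta_o$.
\item For each $p$ there is a design satisfying Assumption~\ref{a:noise}, with $K=3$ and with $M,L$ not depending on $p$, in which $\diam\mathcal C_n=O_P(e^{Cp}n^{-1/2})$ uniformly in $p$. This is $O_P(n^{-1/3})$ when $p\le(\log n)/(6C)$.
\end{enumerate}
\end{theorem}

For $C_LK\log n\le p\le n$, the set $\mathcal C_n$ is therefore rate-optimal at each quadratically stable design that satisfies Assumption~\ref{a:noise}. These include Theorem~\ref{th:families}(a) with $d=1$, and Theorem~\ref{th:families}(c), when the noise is normal and the confounder is sub-Gaussian. The term $n^{-1/4}$ is the price of relying on independence alone. It can be avoided by imposing a restriction such as constancy of $\cov(X,U\mid Z)$, but for $p\ge\sqrt n$ that gains nothing in rate.

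\section{Conclusion}\label{s:concl}

Under independence, two thresholds replace the order condition. With normal outcome noise and a sub-Gaussian confounder, a discrete instrument supports nearly parametric inference on at most order $\log n$ coefficients. If it is uniformly relevant, it generically supports consistent inference on $o(n)$ coefficients, at best with the rate $n^{-1/4}+\sqrt{p/n}$.

Two limitations should be noted. Genericity in Theorem~\ref{th:main} is topological and gives no rate for a typical design. Also, the criterion is non-convex, and no claim is made that it can be minimised in polynomial time.

\newpage
\appendix
\begin{center}\LARGE\bf Appendix\end{center}

\section{Proof of Proposition~\ref{p:wp}}

\begin{lemma}\label{l:resample}
Let $R=U-X\tau$ have density $f_z$ given $Z=z$, and let $g$ be any density. There is a law $P'$ of $(Y,X,Z)$ under which $Y-X(\theta_o+\tau)\ind Z$, with
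\[
\|P-P'\|_1=\sum_z\pi_z\int|f_z-g|,\qquad \int\big(\sqrt{dP}-\sqrt{dP'}\big)^2=\sum_z\pi_z\int\big(\sqrt{f_z}-\sqrt g\big)^2.
\]
\end{lemma}
\begin{proof}
Draw $Z$ as under $P$ and draw $R\sim g$ independently. Draw $X$ from its conditional law given $(R,Z)$ under $P$, and set $Y=X(\theta_o+\tau)+R$. The two laws share the conditional law of $X$, so their distances equal those between the two laws of $(R,Z)$.
\end{proof}

If the design is stable, (P4) gives the stated property for any $\eta<\omega(r)/(3\sqrt K)$.

Conversely, suppose $r\le\|\tau^{(i)}\|\le2B$ and $\V(U-X\tau^{(i)},Z)\to0$. The conditional densities $f_{zi}(u)=\E[k(u+X\tau^{(i)}\mid X,Z)\mid Z=z]$ of the residual are tight. They also satisfy
\[
\sup_i\int|f_{zi}(u+h)-f_{zi}(u)|\,du\le\E\Big[\int|k(u+h\mid X,Z)-k(u\mid X,Z)|\,du\,\Big|\,Z=z\Big],
\]
and the right side tends to zero as $h\to0$. By the Kolmogorov--Riesz theorem, they converge in $L^1$ along a subsequence. By (P1), the limit does not depend on $z$. Lemma~\ref{l:resample}, with $g$ equal to this limit, gives laws $P'_i\to P$ that violate the property. \qed

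\section{Proof of Theorem~\ref{th:main}}

Let $L^2$ denote the square-integrable functions of $(X,Z)$. This space is separable, so its closed balls are compact and metrisable in the weak topology. Call a sequence of unit vectors $\tau^{(i)}$ \emph{escaping} if $\tau^{(i)}\in H_{m_i}$ with $m_i\to\infty$. Every bounded linear functional of $\tau$ tends to zero along such a sequence. Every escaping sequence has a subsequence with disjoint supports.

Let $\mathcal W$ be the set of weak limits in $L^2$ of $(X\tau^{(i)})^2$ along escaping sequences.

\begin{lemma}\label{l:convex}
The set $\mathcal W$ is non-empty, weakly compact and convex. Statement (d) holds if and only if $\mathcal W$ contains no constant.
\end{lemma}
\begin{proof}
The set $\mathcal W$ is the decreasing intersection over $m$ of the weak closures of the bounded sets $\{(X\tau)^2:\tau\in H_m,\ \|\tau\|=1\}$. Hence it is non-empty and weakly compact.

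Let $v,v'\in\mathcal W$ arise from $\tau^{(i)}$ and $\sigma^{(j)}$. For fixed $i$ and $y\in L^2$, the functional $\sigma\mapsto\E[y(X\tau^{(i)})(X\sigma)]$ is bounded, by H\"older's inequality. So $(X\tau^{(i)})(X\sigma^{(j)})\rightharpoonup0$ as $j\to\infty$. Choose $j(i)\ge i$ so that $\sigma^{(j(i))}$ and $\tau^{(i)}$ have disjoint supports and $(X\tau^{(i)})(X\sigma^{(j(i))})\rightharpoonup0$. For $\lambda\in[0,1]$, the sequence $\sqrt\lambda\,\tau^{(i)}+\sqrt{1-\lambda}\,\sigma^{(j(i))}$ is escaping and yields the limit $\lambda v+(1-\lambda)v'$. This proves convexity.

If (d) holds, then $\E[bv]\ge1$ on $\mathcal W$, so no $v\in\mathcal W$ is constant. If $\mathcal W$ misses the line of constants, the Hahn--Banach theorem gives $b\in L^2$ with $\E b=0$ and $\E[bv]\ge3$ on $\mathcal W$. Then, for some $m$, $\E[b(X\tau)^2]\ge2$ for all unit $\tau\in H_m$. Otherwise an escaping sequence would give a $v\in\mathcal W$ with $\E[bv]\le2$. Replacing $b$ by a bounded mean-zero function within $M^{-2}$ of it in $L^2$ gives (d).
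\end{proof}

\begin{lemma}\label{l:noise}
If $\mathcal W$ contains a constant, then for every $U\ind Z$, every $r>0$ and every $m$,
\[
\inf\{\V(U-X\tau,Z):\tau\in H_m,\ \|\tau\|=r\}=0.
\]
\end{lemma}
\begin{proof}
Take unit vectors $\tau^{(i)}\in H_m$ with disjoint supports such that $\xi_i:=X\tau^{(i)}$ satisfies $\xi_i\rightharpoonup0$ and $\xi_i^2\rightharpoonup v$, a constant. Let $h$ be any complex random variable with $|h|\le1$. Conditioning on $(X,Z)$ shows that $\E[h\xi_i]\to0$ and $\E[h\xi_i^2]\to v\E h$. By Taylor's theorem, if $vt^2\le2$,
\begin{equation}\label{eq:step}
\limsup_{i\to\infty}\big|\E[he^{-\iota t\xi_i}]\big|\le(1-vt^2/2)|\E h|+M^3|t|^3\le|\E h|+M^3|t|^3.
\end{equation}

For $i_1<\dots<i_N$, put $\tau=rN^{-1/2}\sum_{l\le N}\tau^{(i_l)}$. Then $\tau\in H_m$ and $\|\tau\|=r$. Define
\[
\Delta_{N,z}(s):=\limsup_{i_1\to\infty}\cdots\limsup_{i_N\to\infty}\big|\E[w_ze^{\iota s(U-X\tau)}]\big|\le1.
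\]
Apply \eqref{eq:step} $N$ times with $t=sr/\sqrt N$, removing $\xi_{i_N},\dots,\xi_{i_1}$ in turn. Since $\E[w_ze^{\iota sU}]=0$, this gives $\Delta_{N,z}(s)\le M^3|sr|^3/\sqrt N$ whenever $N\ge vs^2r^2/2$. By the reverse Fatou lemma, the iterated upper limit of $\V^2(U-X\tau,Z)$ is at most $\sum_z\int\Delta_{N,z}^2\,d\gamma$. This tends to zero as $N\to\infty$, by bounded convergence.
\end{proof}

Call $a$ \emph{elementary} if $a=q\,w_z$ for some $z$ and some function $q$ of $(X,Z)$ with $|q|\le1$ and $\E[q\mid Z]$ constant.

\begin{lemma}\label{l:finite}
If (d) holds, there are elementary $a_1,\dots,a_J$ and a constant $C_2$ such that, for $\|\tau\|\le2B$,
\begin{equation}\label{eq:finite}
\|\tau\|^2\le C_2\sum_{j=1}^J\sum_{\nu=1}^2\big|\E[a_j(X\tau)^\nu]\big|.
\end{equation}
\end{lemma}
\begin{proof}
Split $\tau$ into its first $m$ coordinates and a part in $H_m$. The form $\E[b(X\tau)^2]$ is bounded, so (d) and Young's inequality give a $C_1>0$ with
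\[
\E[b(X\tau)^2]\ge\tfrac12\|\tau\|^2-C_1\sum_{l\le m}\tau_l^2\quad\text{for all }\tau.
\]
Since $\tau_l^2\le\var(X\tau)$, the Riesz representation theorem gives mean-zero $y_l\in L^2$ with $\E[y_lX\tau]=\tau_l$. Replace the $y_l$ by bounded mean-zero approximations for which $\sum_{l\le m}(\tau_l-\E[y_lX\tau])^2\le\|\tau\|^2/(8C_1)$. Then
\[
\tfrac14\|\tau\|^2\le\E[b(X\tau)^2]+2C_1\sum_{l\le m}\big(\E[y_lX\tau]\big)^2.
\]
For $\|\tau\|\le2B$, each square in the sum is at most $C|\E[y_lX\tau]|$.

It remains to write any bounded mean-zero $y$ as a finite linear combination of elementary functions. First, $\E[y\mid Z]=\sum_z\E[y\mid Z=z]\,w_z$. Second, for any fixed $z$, the function $q=(y-\E[y\mid Z])/w_z$ is bounded and has $\E[q\mid Z]=0$. So $y-\E[y\mid Z]$ is a multiple of an elementary function.
\end{proof}

\begin{lemma}\label{l:dense}
Statement (d) implies (c).
\end{lemma}
\begin{proof}
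Bounded disturbances are dense in $\mathcal E$: on the event that $|U|$ exceeds a large threshold, replace $U$ by an independent uniform variable. So fix an element of $\mathcal E$ with a bounded disturbance $U^\flat$, and fix $\eta\in(0,1)$. Write the functions of Lemma~\ref{l:finite} as $a_j=q_jw_{z_j}$. Let $\ell\ge1$ be a bound for $|U^\flat|$, to be chosen large.

Let $S_j=\pm1$ have conditional mean $q_j$ given $(X,Z)$. Independently of all else, draw $G$ uniformly on $[-1,1]$, and draw $I$ with $\Prob(I=0)=1-\eta$ and $\Prob(I=j)=\eta/J$ for $1\le j\le J$. Set
\[
U=U^\flat\ \text{ if }I=0,\qquad U=6j\ell S_j+G\ \text{ if }I=j\ge1.
\]
Because each $\E[q_j\mid Z]$ is constant, $U\ind Z$. Thus $U$ defines an element of $\mathcal E$ within $2\eta$ of the given one.

Fix $j$ and $\nu\in\{1,2\}$. Take a smooth $\chi$ supported in $[-3\ell,3\ell]$, with $|\chi|\le9\ell^2$ and $\chi(x)=x^\nu$ on $[-2\ell,2\ell]$. Put $\psi(u)=\chi(u-6j\ell)-\chi(u+6j\ell)$ and
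\[
D=\psi(U-X\tau)-\psi(U),\qquad D^\circ=\one{I=j}\,S_j\big\{(G-X\tau)^\nu-G^\nu\big\}.
\]
If $|X\tau|\le\ell$, then $U$ and $U-X\tau$ lie within $2\ell$ of the same multiple of $6\ell$, and $D=D^\circ$. Otherwise $|D|+|D^\circ|\le21(X\tau)^2$. Hence, for $\|\tau\|\le2B$,
\[
\E|D-D^\circ|\le21\,\E[(X\tau)^4]/\ell^2\le84M^4B^2\|\tau\|^2/\ell^2.
\]
Since $\E G=0$, one has $\E[w_{z_j}D^\circ]=(\eta/J)\E[a_j(-X\tau)^\nu]$. Since $U\ind Z$, (P3) gives $|\E[w_{z_j}D]|\le C_\ell\V(U-X\tau,Z)$. Substituting in \eqref{eq:finite},
\[
\|\tau\|^2\le\frac{2C_2J^2}{\eta}\Big\{C_\ell\,\V(U-X\tau,Z)+\frac{84M^4B^2}{\ell^2}\|\tau\|^2\Big\}.
\]
Choose $\ell$ so large that the last term contributes at most $\|\tau\|^2/2$. The design is then quadratically stable.
\end{proof}

\paragraph{Conclusion:} If (d) fails, Lemmata~\ref{l:convex} and~\ref{l:noise} give the stated instability for every $U\ind Z$. Taking $U=0$ and $r=1$ also gives $\kappa_m=0$ for all $m$. So each of (a) and (e) implies (d). Lemma~\ref{l:dense} gives (d)$\Rightarrow$(c). By (P4), each set $\{\omega(1/l)>0\}$ is open in $\mathcal E$. The stable designs are the intersection of these sets over $l\in\mathbb N$, so (c)$\Rightarrow$(b). Clearly (b)$\Rightarrow$(a).

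Now let Assumption~\ref{a:shell} and (d) hold. Each $v\in\mathcal W$ is the weak limit of averages $T_N=N^{-1}\sum_{i\le N}(X\tau^{(i)})^2$ with disjoint supports. Since $T_N-\E[T_N\mid Z]\to0$ in $L^2$, $v$ is a function of $Z$. Therefore $\bar b:=2\E[b\mid Z]$ satisfies $\E[\bar bv]\ge2$ on $\mathcal W$. As in Lemma~\ref{l:convex}, (d) holds with $\bar b$ and some $m$.

Suppose $\kappa_m=0$ for this $m$. By tightness and (P1), there are unit $\tau^{(i)}\in H_m$ such that $(X\tau^{(i)},Z)$ converges in law to an independent pair $(\xi,Z)$. Uniform integrability then gives $\E[\bar b(X\tau^{(i)})^2]\to\E\bar b\cdot\E\xi^2=0$, contradicting (d). So (e) holds. \qed

\section{Proof of Theorem~\ref{th:families}}

Write $\varphi_z(s;\tau):=\E[e^{\iota s(U-X\tau)}\mid Z=z]$. If $\sum_z\beta_z=0$, then $\sum_z\beta_z\varphi_z=\sum_z(\beta_z/\pi_z)\E[w_ze^{\iota s(U-X\tau)}]$. Hence
\begin{equation}\label{eq:contrast}
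\Big\|\sum_z\beta_z\varphi_z(\cdot;\tau)\Big\|_{L^2(\gamma)}\le C\,\V(U-X\tau,Z).
\end{equation}

\textbf{Part (a).} If $\kappa_0=0$, take $U$ independent of everything else. Then $\V(U-X\tau,Z)\le\V(X\tau,Z)$, and the design is unstable.

Now let $\kappa_0>0$. Each $A_j$ is a linear combination of the vectors $\sum_lz^lA_l$, as $z$ ranges over the support of $Z$, so $\|A_j\tau\|_4\le C\|\tau\|$. For $1\le d'\le d$, let $\beta_z$ be divided-difference weights on $2d'+1$ support points. They annihilate polynomials of degree below $2d'$ and satisfy $\sum_z\beta_zz^{2d'}=1$. For $\xi(z)=\sum_{j\le d'}z^j\xi_j$, Taylor's theorem gives
\begin{equation}\label{eq:dd}
\Big|\sum_z\beta_z\E e^{\iota s(U-\xi(z))}+\frac{s^2}2\E[e^{\iota sU}\xi_{d'}^2]\Big|\le C|s|^3\max_j\|\xi_j\|_4^3.
\end{equation}

Suppose the design is unstable along $\tau^{(i)}$. Pass to a subsequence on which $\|\tau^{(i)}\|\to t>0$ and $(U,A_0\tau^{(i)},\dots,A_d\tau^{(i)})$ converges in law to $(U,\xi_0,\dots,\xi_d)$. The $\xi_j$ have fourth moments. By (P1), the law of $U-\sum_jz^j\xi_j$ is the same at all support points. Let $d'\ge1$ be the largest index with $\xi_{d'}\not\equiv0$, if there is one. Dividing \eqref{eq:dd} by $s^2$ and letting $s\to0$ gives $\E\xi_{d'}^2=0$, so there is none. Thus $(X\tau^{(i)}/\|\tau^{(i)}\|,Z)$ converges in law to the independent pair $(\xi_0/t,Z)$. This contradicts $\kappa_0>0$.

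Let $d=1$. Since $A_0\tau\ind Z$, (P2) gives $\kappa_0\|\tau\|\le\|ZA_1\tau\|_2$. So $\E[(A_1\tau)^2]\ge c_1\|\tau\|^2$ with $c_1=\kappa_0^2/\E Z^2$. Also,
\[
\big|\E[(e^{\iota sU}-1)(A_1\tau)^2]\big|\le C\|\tau\|^2\|e^{\iota sU}-1\|_2,
\]
and the last factor tends to zero with $s$. Apply \eqref{eq:dd} with $\xi_j=A_j\tau$. There is an $s_0>0$, depending only on the stated quantities, such that $|\sum_z\beta_z\varphi_z(s;\tau)|\ge c_1s^2\|\tau\|^2/4$ for $|s|\le s_0$ and $\|\tau\|\le2B$. Quadratic stability follows from \eqref{eq:contrast}.

\medskip
\textbf{Part (b).} Let $\sigma^{(i)}\rightharpoonup0$ in $\ell^2$ with $\sigma^{(i)\prime}\Sigma_z\sigma^{(i)}\to v_z$. Then, for every bounded $h$,
\[
\E[he^{-\iota sX\sigma^{(i)}}\mid Z=z]\to e^{-v_zs^2/2}\,\E[h\mid Z=z].
\]
For $h=e^{\iota X\sigma}$ with $\sigma$ finitely supported, this follows from the normal characteristic function. It extends by density of trigonometric polynomials in $L^1$, and then by conditioning on $(X,Z)$. In particular,
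\begin{equation}\label{eq:gauss}
\varphi_z(s;\tau+\sigma^{(i)})\to e^{-v_zs^2/2}\varphi_z(s;\tau)\quad\text{for every }\tau\in\ell^2.
\end{equation}

Suppose the design is unstable along $\tau^{(i)}$. Pass to a subsequence with $\tau^{(i)}\rightharpoonup\tau$ on which \eqref{eq:gauss} applies to $\sigma^{(i)}=\tau^{(i)}-\tau$. By (P1), the two limits in \eqref{eq:gauss} agree. This is \eqref{eq:mimic}, with $\delta=v_1-v_0\ge c\limsup_i\|\sigma^{(i)}\|^2$. If $\tau=0$, then $U\ind Z$ forces $\delta=0$, so $\|\tau^{(i)}\|\to0$, which is excluded. Hence $\tau\ne0$.

Conversely, let $\tau\ne0$ and $\delta$ satisfy \eqref{eq:mimic}. Let $\sigma^{(i)}$ be a multiple of the $i$th basis vector with $\sigma^{(i)\prime}(\Sigma_1-\Sigma_0)\sigma^{(i)}=\delta$. These vectors are bounded. Along a subsequence, \eqref{eq:gauss} gives $\V(U-X(\tau+\sigma^{(i)}),Z)\to0$, while $\liminf_i\|\tau+\sigma^{(i)}\|\ge\|\tau\|$. By (P2), $\tau$ may be replaced by its truncation to the first $i$ coordinates. So the design is unstable for large $B$.

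Finally, let $U=U_0+\varepsilon$ with $U_0$ bounded, and suppose \eqref{eq:mimic} holds. Cancel the characteristic function of $\varepsilon$ near zero. The remaining functions are entire, so \eqref{eq:mimic} holds with $U_0$ in place of $U$. As $t\to\infty$,
\[
2t^{-2}\log\E[e^{t(U_0-X\tau)}\mid Z=z]\to\tau'\Sigma_z\tau.
\]
Therefore $\tau'\Sigma_0\tau=\tau'\Sigma_1\tau+\delta$, which forces $\tau=0$.

\medskip
\textbf{Part (c).} Put $t_z=1-\lambda_z\tau$, $v_z=\tau'\Sigma_z\tau$ and $\delta=v_1-v_0\ge c\|\tau\|^2$. These are bounded for $\|\tau\|\le2B$. Let $\Lambda(s)=\log\E e^{\iota sF}$ near zero. There,
\[
\varphi_z(s;\tau)=\E[e^{\iota s\varepsilon}]\exp\{\Lambda(t_zs)-v_zs^2/2\}.
\]
For a small fixed $s_0$, \eqref{eq:contrast} therefore gives $\V(U-X\tau,Z)\ge c\|g_\tau\|_{L^2[-s_0,s_0]}$, where
\[
g_\tau(s)=\Lambda(t_1s)-\Lambda(t_0s)-\delta s^2/2.
\]
It suffices to show that $\|g_\tau\|/\delta$ is bounded away from zero. Suppose it tends to zero along a sequence, with $(t_0,t_1,\delta)\to(t_0^*,t_1^*,\delta^*)$. Note that $\Lambda$ is not a multiple of $s^2$ on any neighbourhood of zero, since $F$ would then be normal or constant.

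If $\delta^*>0$, then $\Lambda(t_1^*s)-\Lambda(t_0^*s)=\delta^*s^2/2$ near zero. Taking real parts shows that $|t_0^*|\ne|t_1^*|$. Hence $\Lambda(x)-\Lambda(\varrho x)=ax^2$ near zero, for some $a$ and some $|\varrho|<1$. Telescoping gives $\Lambda(x)=ax^2/(1-\varrho^2)$, a contradiction.

If $\delta^*=0$, then $\tau\to0$ and $t_z\to1$. Uniformly on $[-s_0,s_0]$,
\[
g_\tau(s)=(t_1-t_0)\{s\Lambda'(s)+o(1)\}-\delta s^2/2.
\]
The functions $s\Lambda'(s)$ and $s^2$ are linearly independent. So eventually $\|g_\tau\|\ge c(|t_1-t_0|+\delta)$, again a contradiction. \qed

\section{Proof of Theorem~\ref{th:rate}}

\begin{lemma}\label{l:dev}
Let $D_n(r):=\sup_{\|\tau\|\le r}|\V_n(\theta_o+\tau)-\V(U-X\tau,Z)|$. Then
\[
\|D_n(r)\|_2\le\sqrt{K/n}\,\big(3+16Mr\sqrt p\big).
\]
\end{lemma}
\begin{proof}
For $h=1$ or $h=\one{Z=z}$, let $G_h(s,\tau)=(\E_n-\E)[he^{\iota s(U-X\tau)}]$. The sample and population covariances in \eqref{eq:V} differ by at most $|G_{\one{Z=z}}|+|G_1|+|\widehat\pi_z-\pi_z|$. Both $G_h(s,0)$ and $\widehat\pi_z-\pi_z$ have $L^2$ norm at most $n^{-1/2}$.

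Let $\epsilon_i$ be independent random signs. The contraction inequality (Ledoux and Talagrand, 1991, Theorem~4.12) states that, for a bounded $T\subset\R^n$ and $1$-Lipschitz functions $g_i$ with $g_i(0)=0$,
\[
\Big\|\sup_{t\in T}\Big|\sum_i\epsilon_ig_i(t_i)\Big|\Big\|_2\le2\Big\|\sup_{t\in T}\Big|\sum_i\epsilon_it_i\Big|\Big\|_2.
\]
The real and imaginary parts of $x\mapsto h_i(e^{\iota s(U_i-x)}-e^{\iota sU_i})$ are $|s|$-Lipschitz and vanish at zero. Symmetrise, and apply the inequality to each part conditionally on the data. This gives
\[
\Big\|\sup_{\|\tau\|\le r}|G_h(s,\tau)-G_h(s,0)|\Big\|_2\le8|s|r\big(\E\|\E_n[\epsilon_iX_i]\|^2\big)^{1/2}\le8|s|rM\sqrt{p/n}.
\]
Now use the triangle inequality for the norm in \eqref{eq:V}, move the supremum inside the integral, and use $\int s^2d\gamma=1$.
\end{proof}

\textbf{Part (a).} Condition on $Z_1,\dots,Z_n$. Since $\sum_i\widehat w_{zi}=0$ and $U\ind Z$, the conditional mean of $|\E_n[\widehat w_{zi}e^{\iota sU_i}]|^2$ is at most $\widehat\pi_z(1-\widehat\pi_z)/n$. So $\E[n\V_n^2(\theta_o)]\le1$, and Markov's inequality gives the claim.

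\medskip
\textbf{Parts (b) and (c).} Fix $\delta\in(0,1)$. Put $t=\max\{\alpha^{-1/2},(2/\delta)^{1/2}\}$ and $\mathcal T=\{\theta\in\Theta:\V_n(\theta)\le t/\sqrt n\}$. Then $\mathcal C_n\subset\mathcal T$. Also $\widehat\theta_n\in\mathcal T$ with probability at least $1-\delta/2$, because $\V_n(\widehat\theta_n)\le\V_n(\theta_o)$.

Every $\theta_o+\tau\in\mathcal T$ satisfies
\begin{equation}\label{eq:crude}
\V(U-X\tau,Z)\le t/\sqrt n+D_n(2B)=O_P\big(\sqrt{p/n}\big).
\end{equation}
If $p=o(n)$, the right side is below $\omega(r)$ with probability tending to one, for each fixed $r$. This proves (b).

For (c), let $\rho^2\ge2t/(c_o\sqrt n)$. If $\mathcal T$ contains a point with $\rho<\|\tau\|\le2\rho$, then $D_n(2\rho)\ge c_o\rho^2/2$. By Lemma~\ref{l:dev} and Markov's inequality, this has probability at most
\[
C\Big(\frac1{n\rho^4}+\frac p{n\rho^2}\Big).
\]
Sum over $\rho=2^l\rho_0$, $l\ge0$, where $\rho_0=C'(n^{-1/4}+\sqrt{p/n})$. The total is at most $\delta/2$ for large $C'$. \qed

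\section{Proof of Theorem~\ref{th:lower}}

Let $f$ be the density of $U$, which is also its density given $Z=z$. Let $\mathrm{He}_j$ be the Hermite polynomials, with $\int\mathrm{He}_j\mathrm{He}_l\,\phi=j!\,\one{j=l}$. The first lemma finds a direction with almost no first-order information.

\begin{lemma}\label{l:flat}
If $p\ge C_LK\log n$, there is a unit vector $\sigma$ such that $\xi=X\sigma$ satisfies
\[
\big\|\E[\varepsilon\xi\mid U,Z]\big\|_2\le2Mn^{-1/4}.
\]
\end{lemma}
\begin{proof}
Put $T=L\sqrt{\log(2n)}$, so that $\Prob(|U_0|>T)\le1/n\le1/2$. Write $\bar\xi=\xi\one{|U_0|\le T}$. If $p>KJ$, a unit $\sigma$ can be chosen so that
\[
\E[\bar\xi\,U_0^j\mid Z=z]=0\quad\text{for all }z\text{ and }0\le j<J.
\]
By H\"older's inequality, $\|\varepsilon(\xi-\bar\xi)\|_2\le Mn^{-1/4}$. For the remaining part,
\[
\big\|\E[\varepsilon\bar\xi\mid U,Z]\big\|_2^2=\sum_z\pi_z\int\frac{g_z(u)^2}{f(u)}\,du,\qquad g_z(u):=\E[\bar\xi\,\phi'(u-U_0)\mid Z=z].
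\]
Let $\mu$ be the mean of $U_0$ given $|U_0|\le T$. Jensen's inequality gives $f(u)\ge\frac12e^{-T^2/2}\phi(u-\mu)$. The Hermite expansion gives
\[
g_z(u)=-\phi(u-\mu)\sum_j\frac{m_{zj}}{j!}\mathrm{He}_{j+1}(u-\mu),\qquad m_{zj}:=\E[\bar\xi(U_0-\mu)^j\mid Z=z].
\]
Here $m_{zj}=0$ for $j<J$, and $\sum_z\pi_zm_{zj}^2\le M^2(2T)^{2j}$. By orthogonality and $j+1\le2^j$,
\[
\big\|\E[\varepsilon\bar\xi\mid U,Z]\big\|_2^2\le2M^2e^{T^2/2}\sum_{j\ge J}\frac{(j+1)(4T^2)^j}{j!}\le2^{1-J}M^2e^{17T^2}.
\]
This is at most $M^2n^{-1/2}$ for some integer $J<C_L\log n$, if $C_L$ is large enough.
\end{proof}

\textbf{Part (a).} Take $\sigma$ and $\xi$ from Lemma~\ref{l:flat}. The density of $R_t=U-t\xi$ given $Z=z$ is $f_t(u,z)=\E[\phi(u-U_0+t\xi)\mid Z=z]$. It is positive and twice continuously differentiable in $t$. With dots denoting derivatives in $t$,
\[
\dot f_t/f_t=-\E[\varepsilon\xi\mid R_t=u,Z=z],\qquad \ddot f_t/f_t=\E[(\varepsilon^2-1)\xi^2\mid R_t=u,Z=z].
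\]
Let $h_t=\sqrt{f_t}$ and $\|h\|_*^2=\sum_z\pi_z\int h(u,z)^2du$. Since $\ddot h_t=h_t\{\ddot f_t/(2f_t)-(\dot f_t/f_t)^2/4\}$, the conditional Jensen inequality gives
\[
\|\ddot h_t\|_*\le\big(\sqrt2/2+\sqrt3/4\big)M^2\le2M^2.
\]
Lemma~\ref{l:flat} gives $\|\dot h_0\|_*\le Mn^{-1/4}$. For $t=n^{-1/4}/(20M)$, Taylor's formula and Minkowski's inequality yield
\[
\|h_t-h_0\|_*\le tMn^{-1/4}+t^2M^2\le\frac1{10\sqrt n}.
\]
Apply Lemma~\ref{l:resample} with $\tau=t\sigma$ and $g=f$. It gives a law $P'$, within Hellinger distance $1/(10\sqrt n)$ of $P$, under which $\theta_o+t\sigma\in\Theta$ satisfies the model. Squared Hellinger distance is subadditive over products. So the probabilities of any event under $P^n$ and $P'^n$ differ by at most $1/10$. By validity, $\mathcal C$ contains both $\theta_o$ and $\theta_o+t\sigma$ with $P^n$-probability at least $9/10-2\alpha$.

\medskip
\textbf{Part (b).} Put $\rho=\sqrt{p/n}/(20M)$. By a volume comparison, the centred ball of radius $4\rho\le B/2$ contains at least $4^p$ points at mutual distance at least $\rho$. Keep the design fixed and let $\theta_o$ range over these points. Even if $U_0$ is observed, the Kullback--Leibler divergence between two of the sample laws is at most $nM^2(8\rho)^2/2=0.08\,p$. By Fano's inequality, any rule for selecting the true point errs, at some point, with probability at least
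\[
1-\frac{0.08\,p+\log2}{p\log4}\ge\frac23.
\]
If $\theta_o\in\mathcal C$ and $\diam\mathcal C<\rho$, then $\theta_o$ is the only one of these points in $\mathcal C$. Validity now gives the claim.

\medskip
\textbf{Part (c).} Let $Z$ be uniform on $\{-1,0,1\}$. Let $U_0,\varepsilon\sim\mathcal N(0,1)$ and $A_0,N\sim\mathcal N(0,I_p)$, with all five independent. Set $U=U_0+\varepsilon$ and
\[
X=A_0+ZA_1,\qquad A_1=N+3^{-p/2}\big(\mathrm{He}_j(U_0)/\sqrt{j!}\big)_{j=1}^p.
\]
By Gaussian hypercontractivity, $\|Q(U_0)\|_4\le3^{p/2}\|Q(U_0)\|_2$ for polynomials $Q$ of degree at most $p$. So Assumption~\ref{a:reg} holds with an absolute constant $M$, and Assumption~\ref{a:noise} holds with $L=2$. Since $\E[(A_1\tau)^2]\ge\|\tau\|^2$, the proof of Theorem~\ref{th:families}(a) gives
\begin{equation}\label{eq:quad}
\V(U-X\tau,Z)\ge c\|\tau\|^2\quad\text{for }\|\tau\|\le2B.
\end{equation}

A first-order expansion gives
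\[
\varphi_1(s;\tau)-\varphi_{-1}(s;\tau)=-2\iota s\,3^{-p/2}e^{-s^2}Q_\tau(s)+O(s^2\|\tau\|^2),\qquad Q_\tau(s):=\sum_{j=1}^p\frac{\tau_j(\iota s)^j}{\sqrt{j!}}.
\]
The coefficient vector of $x\mapsto Q_\tau(\sqrt p\,x)$ has norm at least $\|\tau\|$, because $p^j\ge j!$. For any polynomial of degree at most $p$, that norm is at most $e^{Cp}$ times its norm in $L^2[1,2]$. To see this, expand in the Legendre polynomials of $[1,2]$, whose coefficients grow at most exponentially with the degree. Restricting \eqref{eq:contrast} to $s\in[\sqrt p,2\sqrt p]$ therefore gives
\[
\V(U-X\tau,Z)\ge e^{-Cp}\|\tau\|-Cp\|\tau\|^2.
\]
Together with \eqref{eq:quad}, this yields $\|\tau\|\le e^{Cp}\,\V(U-X\tau,Z)$ with a larger $C$. The claim follows from \eqref{eq:crude}. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Brown, D.~J. and M.~H. Wegkamp (2002). Weighted minimum mean-square distance from independence estimation. \emph{Econometrica} 70.

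Centorrino, S., F. F\`eve and J.-P. Florens (2019). Iterative estimation of nonparametric regressions with continuous endogenous variables and discrete instruments. arXiv:1905.07812.

Chatterji, S.~D. (1974). A principle of subsequences in probability theory: the central limit theorem. \emph{Advances in Mathematics} 13.

Cherodian, R. and G. Tchuente (2026). Distributional instruments: identification and estimation with quantile least squares. arXiv:2601.16865.

Dovonon, P. and E. Renault (2013). Testing for common conditionally heteroskedastic factors. \emph{Econometrica} 81.

Dunker, F., J.-P. Florens, T. Hohage, J. Johannes and E. Mammen (2014). Iterative estimation of solutions to noisy nonlinear operator equations in nonparametric instrumental regression. \emph{Journal of Econometrics} 178.

Gao, W.~Y. and R. Wang (2023). IV regressions without exclusion restrictions. arXiv:2304.00626.

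Gretton, A., O. Bousquet, A. Smola and B. Sch\"olkopf (2005). Measuring statistical dependence with Hilbert--Schmidt norms. \emph{Algorithmic Learning Theory}.

Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. \emph{Journal of Business \& Economic Statistics} 30.

Li, C.-K. and Y.-T. Poon (2009). The joint essential numerical range of operators: convexity and related results. \emph{Studia Mathematica} 194.

Loh, I. (2019). Nonparametric identification and estimation with independent, discrete instruments. arXiv:1906.05231.

Manski, C.~F. (1983). Closest empirical distribution estimation. \emph{Econometrica} 51.

Masten, M.~A. (2018). Random coefficients on endogenous variables in simultaneous equations models. \emph{Review of Economic Studies} 85.

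Newey, W.~K. and J.~L. Powell (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica} 71.

Pfister, N. and J. Peters (2022). Identifiability of sparse causal effects using instrumental variables. \emph{Uncertainty in Artificial Intelligence}.

Poirier, A. (2017). Efficient estimation in models with independence restrictions. \emph{Journal of Econometrics} 196.

Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18.

Rigobon, R. (2003). Identification through heteroskedasticity. \emph{Review of Economics and Statistics} 85.

Rothenh\"ausler, D., P. B\"uhlmann and N. Meinshausen (2019). Causal Dantzig: fast inference in linear structural equation models with hidden variables under additive interventions. \emph{Annals of Statistics} 47.

Saengkyongam, S., L. Henckel, N. Pfister and J. Peters (2022). Exploiting independent instruments: identification and distribution generalization. \emph{International Conference on Machine Learning}. arXiv:2202.01864.

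Sargan, J.~D. (1983). Identification and lack of identification. \emph{Econometrica} 51.

Sz\'ekely, G.~J., M.~L. Rizzo and N.~K. Bakirov (2007). Measuring and testing dependence by correlation of distances. \emph{Annals of Statistics} 35.

Tramontano, D., Y. Kivva, S. Salehkaleybar, M. Drton and N. Kiyavash (2025). Causal effect identification in lvLiNGAM from higher-order cumulants. arXiv:2506.05202.

Tsyawo, E.~S. (2023). Feasible IV regression without excluded instruments. \emph{Econometrics Journal} 26.

Tsyawo, E.~S. and A.-N. Soale (2021). A distance covariance-based estimator. arXiv:2102.07008, revised version.

Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics} 48.

\endgroup
\end{document}
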